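\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\indent\emph{Proof:}}}{$\hfill\Box$\vspace{.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DR}{\overline{D_R}}
\newcommand{\ab}{\overline{\alpha}}

\begin{document}
\title{A Short Proof of the Optimality of Threshold Policies for a Wireless-Powered Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the relay model of Moradian, Ashtiani and Zhang, in which a relay uses each slot either to harvest energy or to decode a packet of a saturated source. Harvests are independent, identically distributed and at most the cost of one transmission, and the battery holds enough for at least two transmissions. We give a short proof of their structural results. One conservation identity shows that throughput-optimal policies, static or dynamic, hold the data buffer at the boundary of stability, and that every battery threshold low enough to avoid overflow is throughput-optimal. One bound on the time a packet spends at the relay decides whether cooperation reduces delay. When it does, and at most one energy unit is harvested per slot, the same bound shows that decoding only with a full battery and an empty data buffer minimizes the steady-state delay among stationary policies. The proof uses no transition matrices and no differentiation. With one more lemma, we prove the extension to larger harvests that those authors conjectured: when cooperation helps, a deterministic threshold policy holding at most one packet is delay-optimal.
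\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
\IEEEPARstart{A}{relay} powered by radio waves has two uses for an incoming signal. It can charge its battery in the energy harvesting (EH) mode, or recover the packet in the data decoding (DD) mode. Under time switching it must pick one in each slot. Too much decoding builds a queue that the relay cannot afford to transmit, and too much harvesting overflows the battery.

Moradian, Ashtiani and Zhang \cite{maz} studied this choice for a relay with a data buffer and a finite battery. Their main result has three parts, Propositions 1--3 of \cite{maz}. The throughput-optimal static policy has an explicit DD probability, which puts the data buffer at the boundary of stability. The same holds on average for throughput-optimal dynamic policies, and these include a family of threshold policies. Finally, if cooperation helps and at most one energy unit is harvested per slot, the full-battery threshold minimizes delay. For larger harvests, the form of the delay-optimal policy is their Conjecture~1.

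We work in the same model, under the assumptions of Section~\ref{sec:model}, and make the following contributions.
\begin{itemize}
\item We obtain both throughput results (Propositions~\ref{pro:static} and~\ref{pro:thr}) from a conservation identity, which expresses the loss of throughput as queue growth plus blocked energy. It replaces the monotonicity and contradiction arguments in Lemmas 1--3 and 6 of \cite{maz}.

\item We obtain the delay result (Proposition~\ref{pro:unit}) by writing the delay as a weighted mean of two terms. For unit harvests, one policy simultaneously minimizes the relay's term and maximizes its weight. In \cite{maz}, a family of randomized policies is matched to every DD rate, and the stationary vector of its transition matrix is differentiated twice. Neither step is needed here.

\item We prove Conjecture~1 of \cite{maz} and show that no randomization is needed (Proposition~\ref{pro:general}). This goes beyond the main result of \cite{maz}, and the proofs of the first three propositions do not use it.
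\end{itemize}
As in \cite{maz}, delay is compared among stationary policies. We do not revisit the numerical search in \cite{maz} for the delay-optimal static policy.

\subsection{Related works}
The closest work is \cite{maz}.\footnote{Statement numbers and comparisons refer to the arXiv version. We have not consulted the full text of the 2019 journal version.} The balance of data and energy rates, the absence of blocking at a backlogged relay, and the use of the full-battery transmission time as a benchmark all appear there. Our simplification is to make these three facts exact for every policy, after which the propositions follow directly.

Time-switching relays were analyzed earlier in \cite{nasir}. Stability conditions based on energy rates are familiar for harvesting nodes \cite{sharma} and relays \cite{pappas}. Threshold policies are known to be optimal in other harvesting models, for delay in \cite{liu} and for age of information in \cite{bacinoglu}.

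The remaining ideas are classical. Looking back to the last time a queue was empty is as in Loynes \cite{loynes}. For the conjecture, we merge the two buffers into one workload that obeys a Lindley recursion \cite{lindley}. This gives an admission control problem of the kind studied by Johansen and Stidham \cite{johansen}. We treat it with Dinkelbach's linearization of a ratio \cite{dinkelbach} and the usual average-cost verification argument \cite{puterman}. The Appendix is modeled on the monotone case of optimal stopping \cite{chow}; see \cite{christensen} for a related reduction of long-run control to stopping. The only outside results we invoke are the strong law of large numbers, Little's law, basic facts on Markov chains and, in the Appendix alone, Brouwer's fixed point theorem.

Section II sets up the model. Sections III and IV treat static and dynamic policies, and Section V concludes.

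\section{System Model}\label{sec:model}
\subsection{Network scenario}
A saturated source S sends packets to a destination D with the help of a relay R. The relay has an unbounded first-come first-served data buffer, initially empty, and a battery of $N$ energy units. Their contents at the start of a slot form the state $s=(q_d,q_e)$. Each slot has two halves.

\emph{First half:} S transmits, and D detects the packet with probability $p_S$. In the DD mode, R accepts the packet if D missed it, which has probability $a=1-p_S$. In the EH mode, R harvests $\Gamma\in\{0,\dots,b\}$ units, and whatever exceeds the capacity $N$ is \emph{blocked}.

\emph{Second half:} If R now holds a packet and at least $K$ units, it spends $K$ units on one transmission attempt. The attempt succeeds with probability $p_R$, and otherwise the packet stays.\footnote{This is the protocol of \cite[Sec.~II-A]{maz}, with $b=b_{\max}$. The transition formulas printed there omit the condition that a departure needs $K$ stored units. We follow the protocol.}

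All channel outcomes and harvests are independent, and the harvests are identically distributed with mean $\mu$. Throughout, $0<p_S<1$, $0<p_R\le1$, $\mu>0$, and, as in \cite{maz},
\begin{equation}
b\le K,\qquad N\ge 2K .
\end{equation}

\begin{lemma}\label{lem:block}
No energy is blocked in a slot that starts with $q_d>0$.
\end{lemma}
\begin{proof}
In the second half of the previous slot R held a packet. Either it spent $K$ units or it had fewer than $K$. In both cases $q_e\le N-K\le N-b$.
\end{proof}

\subsection{Mode selection and the balance equations}
A (stationary) \emph{dynamic} policy selects the DD mode in state $s$ with probability $\alpha_s$. It is \emph{static} if $\alpha_s=\alpha$ for all $s$. The \emph{threshold policy} $e_{th}$ is
\begin{equation}\label{eq:threshold}
\alpha_s=\begin{cases}1, & q_d=0\text{ and }q_e\ge e_{th},\\ 0, &\text{otherwise.}\end{cases}
\end{equation}
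It never holds more than one packet. \emph{Non-cooperation} is the static policy $\alpha=0$.

Over the first $n$ slots, let $\ab_n$ be the fraction of DD slots, $nx_n$ the number of packets delivered by R, and $W_n$ the blocked energy. Let $Q_n$ be the data backlog after slot $n$. Each decision precedes the outcome it concerns, so the strong law applies to the DD slots, the EH slots and the attempts separately. Thus R accepts $a\ab_nn+o(n)$ packets, harvests $\mu(1-\ab_n)n+o(n)$ units before blocking, and makes $nx_n/p_R+o(n)$ attempts. Since the battery is bounded, almost surely
\begin{align}
x_n+Q_n/n&=a\ab_n+o(1),\label{eq:data}\\
Kx_n/p_R+W_n/n&=\mu(1-\ab_n)+o(1).\label{eq:energy}
\end{align}

\subsection{Throughput and average transmission delay}
If $x_n\to x$, the throughput is $\lambda_S=p_S+x$. The data buffer is \emph{stable} if $Q_n/n\to0$, so that packets leave at the rate they arrive. It is at the \emph{boundary of stability} if it is stable and no policy with a higher arrival rate is stable. All these limits are almost sure.

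Delay is measured in steady state, that is, under the Ces\`aro limit of the state distributions. It is $\tau=(1+\overline{q_d})/\lambda_S$, where $\overline{q_d}$ is the time-average data backlog. We put $\tau=\infty$ if the limit is not a probability distribution or has infinite mean backlog. Otherwise R accepts and delivers packets at the same mean rate $x=\lim\E x_n$.

Let $\DR$ be the mean time a relayed packet spends at R. As in \cite[eq.~(30)]{maz}, this time runs from the middle of the arrival slot to the end of the delivery slot. Little's law \cite{little} states that $\overline{q_d}=x\DR$, so
\begin{equation}\label{eq:tau}
\tau=\frac{1+x\DR}{p_S+x}
=\frac{p_S}{p_S+x}\cdot\frac1{p_S}+\frac{x}{p_S+x}\cdot\DR .
\end{equation}
Hence $\tau$ is a weighted mean of $\DR$ and the non-cooperation delay $1/p_S$. When $x=0$ it equals $1/p_S$.

\section{Optimal Static Policies}
Define
\begin{equation}
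\alpha^T=\frac{\mu p_R}{\mu p_R+Ka},\qquad x^*=a\alpha^T ,
\end{equation}
so that $1/x^*=1/a+K/(\mu p_R)$. Divide \eqref{eq:data} by $a$, divide \eqref{eq:energy} by $\mu$, and add. This gives the conservation identity
\begin{equation}\label{eq:identity}
\frac{x_n}{x^*}+\frac{Q_n}{an}+\frac{W_n}{\mu n}\longrightarrow1 ,
\end{equation}
valid for every policy. In particular, \emph{no policy delivers at a rate above $x^*$, and no stable policy has an arrival rate above $x^*$.}

\begin{proposition}\label{pro:static}
Under the static policy $\alpha$, the relay delivers at rate
\begin{equation}\label{eq:min}
x=\min\{a\alpha,\ \mu p_R(1-\alpha)/K\},
\end{equation}
and the data buffer is stable if and only if $\alpha\le\alpha^T$. The unique throughput-optimal static policy is $\alpha^T$. It has throughput $p_S+x^*$ and keeps the data buffer at the boundary of stability.
\end{proposition}
\begin{proof}
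Put $\delta=\mu(1-\alpha)-Ka\alpha/p_R$ and $\delta^+=\max\{\delta,0\}$. Since $\ab_n\to\alpha$, equations \eqref{eq:data} and \eqref{eq:energy} give
\[
W_n-KQ_n/p_R=\delta n+o(n).
\]
Hence $W_n\ge\delta^+n+o(n)$. Let $m\le n$ be the last index with $Q_m=0$. By Lemma~\ref{lem:block}, nothing is blocked in slots $m+2,\dots,n$, so
\[
W_n\le W_m+b=\delta m+o(n)\le\delta^+n+o(n).
\]
Thus $W_n/n\to\delta^+$, and \eqref{eq:energy} gives \eqref{eq:min}. The first term in \eqref{eq:min} increases with $\alpha$, the second decreases, and both equal $x^*$ at $\alpha^T$. By \eqref{eq:data}, the buffer is stable exactly when $x=a\alpha$, that is, when $\alpha\le\alpha^T$.
\end{proof}

\section{Optimal Dynamic Policies}
\subsection{Throughput-optimal dynamic policy}
\begin{proposition}\label{pro:thr}
The maximum throughput of a dynamic policy is $p_S+x^*$. Every policy that attains it has $\ab_n\to\alpha^T$ and keeps the data buffer at the boundary of stability. Every threshold policy with $e_{th}\le N-b+1$ attains it.
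\end{proposition}
\begin{proof}
By \eqref{eq:identity}, $x_n\to x^*$ if and only if $Q_n$ and $W_n$ are both $o(n)$. In that case \eqref{eq:data} gives $\ab_n\to\alpha^T$, so the buffer is stable at the largest possible arrival rate $x^*$.

A threshold policy has $Q_n\le1$. If $e_{th}\le N-b+1$, it harvests with an empty data buffer only when $q_e\le N-b$. Together with Lemma~\ref{lem:block}, this gives $W_n=0$.
\end{proof}

\subsection{Delay-optimal dynamic policy}
Let $G$ be the number of attempts a packet needs. It is geometric on $\{1,2,\dots\}$ with parameter $p_R$. We regard it as drawn on arrival and hidden from the policy. At the start of a slot, let $M$ be the number of attempts still needed by the stored packets, and define the \emph{deficit}
\[
Y=N-q_e+KM\ge0 .
\]
This is the energy R needs to clear its backlog and end with a full battery.

Let $S_j$ be the sum of the first $j$ of a sequence of independent copies of $\Gamma$, independent of $G$. For integers $y$, put
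\begin{equation}\label{eq:t}
t(y)=\tfrac12+\E\min\{j\ge G-1: S_j\ge y+KG-N\}.
\end{equation}
This function is nondecreasing. It is finite because $S_j$ reaches any level $z\ge0$ in mean time at most $z/\Pr(\Gamma>0)$. Write $t_N=t(0)$.

\begin{lemma}\label{lem:sojourn}
A packet accepted in a slot that starts with deficit $y$ spends mean time at least $t(y)$ at R. Equality holds if it finds the data buffer empty and R harvests until it is delivered.
\end{lemma}
\begin{proof}
Number the arrival slot $0$. Draw a harvest in every later slot, whether or not R collects it, and let $S_j$ be the total for slots $1,\dots,j$. Delivery in slot $j$ requires $j+1\ge G$, since there is at most one attempt per slot. It also requires $q_e+S_j\ge K(M+G)$, that is, $S_j\ge y+KG-N$. This proves the bound.

In the equality case $M=0$ and, by Lemma~\ref{lem:block}, nothing is blocked. The number of affordable attempts, $f_j=\lfloor(q_e+S_j)/K\rfloor$, grows by at most one per slot because $b\le K$. By induction, until delivery R has made $\min\{j+1,f_j\}$ attempts by the end of slot $j$. So the packet leaves as soon as both requirements hold.
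\end{proof}

\begin{proposition}\label{pro:unit}
Non-cooperation is delay-optimal if and only if $t_N\ge1/p_S$. If $t_N<1/p_S$ and $b=1$, the threshold policy $e_{th}=N$ is both delay-optimal and throughput-optimal.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sojourn}, every policy with finite delay and $x>0$ has $\DR\ge t_N$. The threshold policy $N$ has $x>0$ and $\DR=t_N$. The first claim now follows from \eqref{eq:tau}.

If $b=1$, Proposition~\ref{pro:thr} shows that the same policy has the largest rate $x=x^*$. So in the weighted mean \eqref{eq:tau} it makes $\DR$ as small as possible, below $1/p_S$, and gives it the largest possible weight.
\end{proof}

\begin{remark}
In \cite{maz}, the condition for cooperation to help is written $\DR|_{\ab\to0}<1/p_S$, and the limit is identified with $t_N$. Since $\DR\ge t_N$ always, that condition implies ours however the limit is taken. The proof of Propositions 1--3 of \cite{maz} is therefore complete.
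\end{remark}

\subsection{Delay-optimal dynamic policy for larger harvests}
For $b>1$, waiting for a full battery can block energy, so $x$ and $\DR$ compete. The deficit makes this tradeoff one-dimensional. An attempt lowers $q_e$ by $K$ and $M$ by one, which leaves $Y$ unchanged. Hence in one slot
\begin{equation}\label{eq:lindley}
Y\mapsto\begin{cases}(Y-\Gamma)^+ & \text{in the EH mode},\\
Y+KG & \text{if a packet is accepted},\\
Y&\text{otherwise}.\end{cases}
\end{equation}
To check the first line, note that if $q_d=0$ then $Y=N-q_e$. If $q_d>0$, then $Y\ge K\ge\Gamma$ and nothing is blocked.

The next lemma, proved in the Appendix, assigns a price $U$ to the deficit.

\begin{lemma}\label{lem:potential}
For each $g>0$ there are $k\in\{0,\dots,b-1\}$, a number $\rho$, and a function $U$ on $\{0,1,\dots\}$ of at most linear growth such that, for all $y\ge0$,
\begin{align}
U(y)-\E\,U((y-\Gamma)^+)&\le g,\label{eq:harvest}\\
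t(y)+\E\,U(y+KG)-U(y)&\ge\rho .\label{eq:accept}
\end{align}
Equality holds in \eqref{eq:harvest} for $y>k$, and in \eqref{eq:accept} for $y\le k$.
\end{lemma}

\begin{proposition}\label{pro:general}
If $t_N<1/p_S$, one of the threshold policies $e_{th}\in\{N-b+1,\dots,N\}$ is delay-optimal.
\end{proposition}
\begin{proof}
Let $\tau^*$ be the least delay of these $b$ policies. The threshold $N$ shows that $\tau^*<1/p_S$, so $g=1-p_S\tau^*$ is positive, and we need only consider policies with finite delay and $x>0$. By \eqref{eq:tau},
\begin{equation}\label{eq:ratio}
\tau\ge\tau^*\iff \DR+g/x\ge\tau^* .
\end{equation}
All $b$ threshold policies satisfy these inequalities. It therefore suffices to show that one of them minimizes $\DR+g/x$.

Take $k,\rho,U$ from Lemma~\ref{lem:potential}, and consider any such policy in steady state. Given the state, $M$ is distributed as a sum of $q_d$ independent copies of $G$, by memorylessness. So $Y$ is stationary with finite mean, and the mean change of $U(Y)$ in a slot is zero.

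The EH mode has probability $1-x/a$. By \eqref{eq:harvest}, it changes $U(Y)$ by at least $-g$ on average. An acceptance has probability $x$. By \eqref{eq:accept} and Lemma~\ref{lem:sojourn}, it changes $U(Y)$ by at least $\rho-\DR$ on average. Hence $0\ge-g(1-x/a)+x(\rho-\DR)$, that is,
\[
\DR+g/x\ge\rho+g/a .
\]
Since $k<K$, we have $Y\le k$ exactly when $q_d=0$ and $q_e\ge N-k$. So the threshold policy $N-k$ decodes when $Y\le k$ and harvests when $Y>k$. It gives equality in \eqref{eq:harvest}, \eqref{eq:accept} and Lemma~\ref{lem:sojourn}, and hence in the last display.
\end{proof}

This proves Conjecture~1 of \cite{maz}, with the probability $\beta$ of decoding at the threshold equal to $1$. The search over $\beta$ in their Algorithm~2 can thus be replaced by a comparison of $b$ deterministic policies.

\section{Conclusion}
In the model of Section~\ref{sec:model}, throughput is lost only through queue growth or blocked energy, and a threshold of at most $N-b+1$ avoids both. No packet is relayed faster on average than one that meets a full battery and an empty data buffer, with the relay harvesting until delivery. For unit harvests these two facts identify the delay-optimal policy at once. For harvests of up to $b\le K$ units, the deficit shows that either non-cooperation or one of $b$ thresholds is delay-optimal among stationary policies.

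\appendix[Proof of Lemma~\ref{lem:potential}]
For a function $f$ on $\{0,1,\dots\}$, put
\[
\Delta f(y)=f(y)-\E f((y-\Gamma)^+),
\]
so that $\Delta f(0)=0$. The path $(y-S_j)^+$ reaches $0$ in mean time $O(y)$. Telescoping along it gives
\begin{equation}\label{eq:telescope}
f(y)=f(0)+\E\sum_{j\ge0}\Delta f((y-S_j)^+).
\end{equation}

Let $\mathcal C$ be the set of nondecreasing functions $u$ on $\{0,1,\dots\}$ with $u(0)=0$ and $u(y)=g$ for $y\ge b$. In the coordinates $u(1),\dots,u(b-1)$, it is a nonempty compact convex set. For $u\in\mathcal C$ define
\begin{align*}
U(y)&=\E\sum_{j\ge0}u((y-S_j)^+), && y\ge0,\\
V(y)&=t(y)+\E\,U(y+KG), && y\ge-b .
\end{align*}
Both functions are nondecreasing, $U$ grows at most linearly, and $\Delta U=u$.

We compute $\Delta V(y)$ for $y\ge0$. Put $z=y+KG-N$. Replacing $y$ by $y-\Gamma$ in \eqref{eq:t} has the same effect as replacing $S_j$ by $S_{j+1}$. This leaves the minimum at $G-1$ if $S_{G-1}\ge z$, and otherwise lowers it by exactly one. Therefore
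\[
t(y)-\E\,t(y-\Gamma)=\Pr(S_{G-1}<y+KG-N).
\]
Since $y+KG\ge b$, we also have
\[
\E\,U(y+KG)-\E\,U(y+KG-\Gamma)=\E\,u(y+KG)=g .
\]
Finally, $V(w^+)=V(w)+(V(0)-V(w))^+$ for $w\ge-b$, because $V$ is nondecreasing. Taking $w=y-\Gamma$ and combining these facts,
\begin{multline*}
\Delta V(y)=g+\Pr(S_{G-1}<y+KG-N)\\
-\E\,\bigl(V(0)-V(y-\Gamma)\bigr)^+ .
\end{multline*}
The probability is nondecreasing in $y$. The subtracted term is nonincreasing and vanishes for $y\ge b$. So $\Delta V$ is nondecreasing, is at least $g$ for $y\ge b$, and is $0$ at $y=0$.

It follows that $u\mapsto\min\{g,\Delta V\}$ maps $\mathcal C$ into itself. The map is continuous, since each $\Delta V(y)$ is an affine function of $u$. By Brouwer's theorem, a continuous self-map of a nonempty compact convex set in finite dimension has a fixed point. Fix $u\in\mathcal C$ with $u=\min\{g,\Delta V\}$.

Let $k$ be the largest $y\in\{0,\dots,b-1\}$ with $\Delta V(y)\le g$. Then $\Delta U=u\le g$, with equality for $y>k$, which is \eqref{eq:harvest}. Moreover, $\Delta(V-U)=(\Delta V-g)^+$ is nonnegative and vanishes on $\{0,\dots,k\}$. Applying \eqref{eq:telescope} to $V-U$ gives $V(y)-U(y)\ge V(0)$, with equality for $y\le k$. This is \eqref{eq:accept} with $\rho=V(0)$. $\hfill\Box$

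\end{document}
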